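# Partitioning for Parallel Matrix-Matrix Multiplication with Many Heterogeneous Processors: The Number of Optimal Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract**—For two heterogeneous processors, one of two partition shapes always minimizes the communication of parallel matrix-matrix multiplication. A short list of shapes is also known for three. This paper determines how long the list must be for $p$ processors. The model is the usual one: the matrices are square and identically partitioned, and each processor owns a zone of arbitrary form whose area is proportional to its speed.

We prove that $2^{\Theta(p^2)}$ shapes are necessary and sufficient to minimize the total volume of communication. For an open set of speeds, every optimal partition has $\Omega(p^2/\log p)$ separate pieces, however the rows and columns are ordered.

The picture changes if an error $\varepsilon$ is allowed. There is then a list of templates, of length depending on $\varepsilon$ alone, that serves every number of processors and all speeds. For every partition, some template produces a partition with the same areas in which *no processor* needs more than $1+\varepsilon$ times as much data. The length of this list is an extremely large function of $1/\varepsilon$, so the result is structural and not a practical algorithm.

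**Keywords**—Parallel Matrix Multiplication; Matrix Partitioning; Heterogeneous Computing; Optimal Shapes; Squared Squares

## I. Introduction

Parallel matrix-matrix multiplication (MMM) on heterogeneous processors begins by dividing the matrix among them. The speeds fix the area of each zone, and the form of the zones determines the communication. If zones must be rectangles, minimizing the total is NP-complete [2], and a $5/4$-approximation is known [3].

DeFlumere, Lastovetsky and Becker [1], following [4], dropped the restriction to rectangles. Their *push* technique reduces any two-processor partition to a Straight-Line or a Square-Corner. They left the corresponding problem for arbitrarily many processors open. The approach was later carried to three processors, where it again ends in a short list [5], [6]. For general $p$ and arbitrary zones, the best published guarantee we know is a factor $2/\sqrt3$ on the sum of the projections [7]. These results do not say how the list grows with $p$, or whether optimal zones remain simple.

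This paper answers both questions and then gives a substitute for the short list.

1. The list has length $2^{\Theta(p^2)}$, even if it need only serve a dense set of speeds (Theorem 3.1). This holds for total volume and for every other continuous, strictly increasing function of the processors' data requirements.
2. For the same costs, optimal partitions can require $\Omega(p^2/\log p)$ pieces, and $4p^2$ always suffice. No technique can therefore reduce all partitions, without loss, to zones with a bounded number of pieces each.
3. A list of templates independent of $p$ matches every partition within $1+\varepsilon$ for all processors at once (Theorem 4.1). The list is produced before the cost function is known.

The third statement asks for more than approximating one objective. An approximation scheme may usually sacrifice a group of processors that contributes little to the total, and here none may be sacrificed. The general construction of approximate Pareto sets [8] has size exponential in the number of objectives, which here is $p$.

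Several ideas are borrowed. The example in Section III is Shannon's pentagon code [9]. Theorem 3.3 adapts the classical principle that the combinatorics of a square tiling determines its sizes [10], [11]. We use a tiling theorem of Kenyon [12]. Section IV uses sampling as in [13], a choice among scales in the spirit of [14], and the standard Z-order. Dyadic constructions of this last kind give constant-factor guarantees in much more general spaces [15].

Section II gives the model. Section III treats exact optima and Section IV treats templates. Section V applies the templates to communication time, and Section VI concludes.

## II. Theoretical Model

### A. Mathematical Model

As in [1], the matrices $A$, $B$ and $C=AB$ are square and identically partitioned. We identify them with the unit square and ignore null sets. A *speed vector* is $a_1\ge\dots\ge a_p>0$ with $\sum a_i=1$. Put $s_i=\sqrt{a_i}$. A *partition* divides the square into measurable zones $Z_i$ of area $|Z_i|=a_i$.

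### B. MMM Computation

Let $X_i$ and $Y_i$ be the sets of columns and rows that meet $Z_i$ in positive length, and let $w_i$ and $h_i$ be their measures. Processor $i$ needs the rows $Y_i$ of $A$ and the columns $X_i$ of $B$. Its *cost* is

$$c_i=c(Z_i)=w_i+h_i .$$

It receives the volume $c_i-2a_i$, so the total volume of communication is $\sum c_i-2$. For $p=2$ this is the count of dirty rows and columns in [1].

Since $Z_i\subseteq X_i\times Y_i$, we have $c_i\ge 2s_i$. Equality holds exactly when $Z_i=X_i\times Y_i$ and $w_i=h_i$. We call such a zone a *combinatorial square*. The sets $X_i$ and $Y_i$ need not be intervals. A speed vector is *perfect* if it has a partition into combinatorial squares.

### C. Partition Metrics

The *type* of a row or column is the set of processors that meet it. The *row family* of a partition consists of the row types that occur with positive measure, and the *column family* is defined likewise. The *shape* is the pair of these families. It forgets all lengths and the order of the rows and columns. For example, the Square-Corner has both families equal to $\{\{1\},\{1,2\}\}$.

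A partition has *at most $m$ pieces* if its zones can be split into $m$ sets altogether, each of which meets an interval of rows. Splitting polygonal zones into connected components is one way to do this.

## III. Exactly Optimal Shapes

Fix a continuous function $F(c_1,\dots,c_p)$ that is strictly increasing in each argument. Call a partition *optimal* if it minimizes $F$. Total volume is one example. Another is $\sum\beta_ic_i$, where $\beta_i>0$ is the transfer time per element on the link of processor $i$.

**Theorem 3.1 (Number of Shapes):** There is an absolute constant $\gamma>0$ such that the following hold for all sufficiently large $p$.

(a) A list of at most $2^{4p^2}$ shapes contains, for every speed vector, the shape of an optimal partition with at most $4p^2$ pieces.

(b) A list that contains an optimal shape for each member of a dense set of speed vectors has at least $2^{\gamma p^2}$ entries.

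(c) For a nonempty open set of speed vectors, every optimal partition has more than $\gamma p^2/\log p$ pieces.

Reordering rows and columns preserves optimality, so (c) holds under every ordering.

A small example shows why scattered zones help. Number the rows and columns of a $5\times5$ grid modulo 5. The five blocks $\{j,j+1\}\times\{2j,2j+1\}$ are disjoint and leave five single cells. Hence five processors of speed 4 and five of speed 1 form a perfect vector, and every optimal partition consists of combinatorial squares. The five large ones cannot all be ordinary squares, because each would contain in its interior one of the four points of $\{5/3,10/3\}^2$.

The proof of Theorem 3.1 rests on four component theorems. We show that different perfect vectors need different shapes, and then that perfect vectors are very numerous.

**Theorem 3.2 (Grid):** Every partition can be replaced, with no area changed and no cost increased, by a grid of at most $2p\times2p$ rectangular cells, each with a single owner. An optimal partition exists.

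*Proof:* Associate with each row the lengths of the $p$ zones in it and the $p$ indicators of membership in $Y_1,\dots,Y_p$. The lengths sum to 1, so these vectors lie in an affine space of dimension $2p-1$. Their mean is $(a_1,\dots,a_p,h_1,\dots,h_p)$.

The mean of a bounded random vector lies in the convex hull of its values, even after a null set is discarded. By Carathéodory's theorem, this mean is a convex combination of the vectors of at most $2p$ rows. Replace the square by horizontal bands that copy these rows, with the coefficients as heights. Areas and heights are unchanged, and no width grows. Repeating the step for columns gives the grid.

There are finitely many assignments of cells to owners. For each, the nonnegative grid sizes that give the correct areas form a compact set. The total size of the grid rows and columns carrying label $i$ is continuous on this set. It is at least $c_i$, with equality when all sizes are positive. Hence the minimum of $F$ is attained. ∎

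Let $s=(s_1,\dots,s_p)$, which is a unit vector. Say that a family $\mathcal R$ of sets of processors *fits* $a$ if $s$ is a convex combination of the indicator vectors $1_R$, $R\in\mathcal R$, and $\langle 1_R,s\rangle\ge1$ for all $R\in\mathcal R$.

**Theorem 3.3 (Rigidity):** A family fits at most one speed vector. Every perfect vector $a$ has a neighborhood in which the row family of every optimal partition fits $a$.

*Proof:* Suppose that $\mathcal R$ fits both $a$ and $a'$, and write $s=\sum\mu_R1_R$. Then $\langle s,s'\rangle=\sum\mu_R\langle1_R,s'\rangle\ge1$. Both are unit vectors, so $s=s'$.

Suppose the second statement fails. Then there are speed vectors $a^{(n)}\to a$ with optimal partitions that share a row family $\mathcal R$ not fitting $a$.

By Theorem 3.2, $a$ has a grid partition with costs $2s_i$. Move small squares from zones with too much area to zones with too little. This gives partitions for $a^{(n)}$ with costs at most $2s_i+o(1)$. Every limit point $c^*$ of the optimal cost vectors therefore satisfies $F(c^*)\le F(2s)$. It also satisfies $c^*\ge2s$, so $c^*=2s$. Since $w_i^{(n)}h_i^{(n)}\ge a_i^{(n)}$, both $w^{(n)}$ and $h^{(n)}$ tend to $s$.

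Now $h^{(n)}=\sum\mu_R^{(n)}1_R$, where $\mu^{(n)}_R$ is the measure of the rows of type $R$. Also $\langle1_R,w^{(n)}\rangle\ge1$, because the zones in $R$ cover a row. Passing to a convergent subsequence shows that $\mathcal R$ fits $a$, a contradiction. ∎

To construct many perfect vectors, we store $n$ arbitrary numbers of about $n$ bits each in the sides of $O(n)$ squares. The next theorem supplies the cancellation that makes these squares fit together.

**Theorem 3.4 (Cancellation):** Let $n\ge3$ and $x=(x_0,\dots,x_n)$ with $x_u=2^u$. Let $y_1,\dots,y_n$ be integers in $[0,2^n/n)$. There is an integer matrix $M$, with $2n+1$ rows and entries in $[-4,4]$, such that

$$Mx=(y_1,\dots,y_n,1,2,\dots,2^n),\qquad (4M^{\mathsf T}Mx)_u=-x_u\quad(2\le u\le n-1).$$

*Proof:* For $v\le n$, let row $v$ consist of the binary digits of $y_v$. Put $f_u=\sum_{v\le n}M_{vu}y_v<2^n$. For $2\le u\le n-1$ put

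$$g_u=f_u+2^u+2^{u-2}<2^{n+1}.$$

Choose $z_1\in[0,2^{n-2})$ congruent to $\sum_{u=2}^{n-1}2^{u-2}g_u$ modulo $2^{n-2}$. Define $z_u=(z_{u-1}-g_u)/2$ for $2\le u\le n-1$. Then

$$2^{u-1}z_u=z_1-\sum_{j=2}^u2^{j-2}g_j .$$

The right side is divisible by $2^{u-1}$, so $z_u$ is an integer. By induction $|z_u|<2^{n+1}$. We may thus write $z_u=\sum_{j=0}^nd_{ju}2^j$ with $d_{ju}\in\{-1,0,1\}$.

With $e_0,\dots,e_n$ the unit vectors, take as the remaining rows

$$e_j+\sum_{u=1}^{n-1}d_{ju}(2e_u-e_{u+1}),\qquad j=0,\dots,n.$$

Their entries lie in $[-4,4]$. Each $2e_u-e_{u+1}$ is orthogonal to $x$, so the row with index $j$ has inner product $2^j$ with $x$. Finally, for $2\le u\le n-1$,

$$(M^{\mathsf T}Mx)_u=f_u+2^u+2z_u-z_{u-1}=f_u+2^u-g_u=-2^{u-2}.\qquad∎$$

**Theorem 3.5 (Perfect Speeds):** There are $2^{\Omega(p^2)}$ perfect speed vectors for $p$ processors.

*Proof:* We use Kenyon's theorem [12] in the following form: a rectangle with integer sides $u\le v$ can be tiled by at most $v/u+O(\log 2u)$ squares.

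Choose distinct $y_1,\dots,y_n$ and take $M$ from Theorem 3.4. Replace each entry $e$ by an $8\times8$ circulant matrix of signs with $4+e$ plus signs per row. All row and column sums of this block equal $2e$. The result $\hat M$ is a $\pm1$ matrix with $r=8(2n+1)$ rows and $q=8(n+1)$ columns.

Let $\hat x$ repeat each entry of $x$ eight times, and put $\hat y=\hat M\hat x$. Then $\hat y$ repeats the entries of $2Mx$, and $\hat M^{\mathsf T}\hat y$ repeats those of $4M^{\mathsf T}Mx$. Consequently

$$(\hat M^{\mathsf T}\hat y)_u=-\hat x_u\quad\text{for all but at most 24 indices }u.\tag{1}$$

Put $b=r2^{n+2}$, so that $\sum_v\hat y_v\le b/2$ and $\hat x_u\le b/2$. Form $2q$ vertical strips $(u,\sigma)$, with $\sigma=\pm1$, of widths $b+\sigma\hat x_u$. For each row $v$ of $\hat M$, let $S_v^{\pm}$ be the union over $u$ of the strips $(u,\pm\hat M_{vu})$. These two sets are complementary and have widths $qb\pm\hat y_v$.

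For each $v$, create a horizontal band of height $qb+\hat y_v$. Give one processor $S_v^+$ across the whole band. Give another $S_v^-$ across a height $qb-\hat y_v$ of the band. Both zones are combinatorial squares. Add one empty band of height $b-\sum_v\hat y_v$. The total height is now $L=rqb+b$.

In band $v$, strip $(u,\sigma)$ is occupied over a height $qb+\sigma\hat M_{vu}\hat y_v$. Its free part is therefore the product of the strip with a set of rows of measure

$$b-\sigma(\hat M^{\mathsf T}\hat y)_u .$$

By (1), this equals the width of the strip in all but at most 48 cases. In each non-exceptional strip, give the free part to one new processor. Its zone is a combinatorial square.

In an exceptional strip, sliding the free rows together gives an integer rectangle with sides in $[b/2,3b/2]$. Tile it with $O(n)$ squares and slide the rows back. Finally, tile an adjoining $(L-2qb)\times L$ rectangle with $O(n)$ squares. We have partitioned an $L\times L$ square into at most $Cn$ combinatorial squares, for an absolute constant $C$.

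Take $n=\lfloor(p-8)/C\rfloor$. A square can be cut into four or six squares, and every integer from 8 on is a sum of threes and fives. Subdividing within the last rectangle therefore brings the number of zones to exactly $p$.

After scaling, the numbers $(qb+2y_v)/L$ occur among the $s_i$, and $q,b,L$ depend only on $n$. Each speed vector thus arises from at most $2^p$ sets $\{y_1,\dots,y_n\}$. There are at least $(2^n/n^2)^n$ such sets. They give at least $2^{n^2-2n\log_2n-p}$ perfect vectors. ∎

*Proof of Theorem 3.1:* A shape supplied by Theorem 3.2 is described by $4p$ subsets of the processors, with repetition allowed. This proves (a).

A dense set meets the neighborhood of every perfect vector given by Theorem 3.3. The list must therefore contain a row family fitting each perfect vector, and these families are distinct. Theorem 3.5 gives (b).

For (c), consider a partition with at most $m$ pieces. List the endpoints of their row intervals in order. For each endpoint, record its owner, whether it opens or closes an interval, and whether it coincides with the next. This record determines the row family, so at most $(4p+1)^{2m}$ families occur. For $m\le\gamma p^2/\log p$ with $\gamma$ small enough, this is less than the number of perfect vectors. Some perfect vector is then fitted by none of these families. Its neighborhood from Theorem 3.3 is the required open set. ∎

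## IV. Nearly Optimal Partitions

A template, defined below, is a bounded amount of information about the fastest processors. A fixed procedure combines it with the speeds and either rejects it or returns a partition, called a *candidate*. The shape of a candidate still depends on the speeds.

**Theorem 4.1 (Arbitrary Partition):** For every $\varepsilon>0$ there are a computable number $K$ and a list of at most $K$ templates, both depending only on $\varepsilon$, with the following properties for every $p$ and every speed vector.

(a) For every partition $Z$, some candidate $Z'$ satisfies $c(Z_i')\le(1+\varepsilon)c(Z_i)$ for all $i$.

(b) In every candidate, each processor $i>K$ owns an ordinary square of area at least $(1-\varepsilon)a_i$ and has cost at most $(1+\varepsilon)2s_i$.

(c) For rational speeds, all candidates can be computed in time $K$ times a fixed polynomial in the input length.

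The proof samples $Z$ onto a coarse grid and clears a square corner. Every well-sampled processor is then slightly short of area and can make up the shortfall cheaply in the corner. The difficulty lies with processors at about the scale of one grid cell. They sample badly and are too large to fill scattered cells. Either their total area is negligible, or we arrange for other processors to take over most of the region they leave.

Fix a small power of $1/2$, denoted $t$. We prove the theorem with $O(t)$ in place of $\varepsilon$. All implied constants are absolute. Let $\Lambda\ge100/t^3$ be a power of two, large enough in terms of $t$ for Theorem 4.3. Put

$$\theta=t/\Lambda,\qquad\eta=\theta t^2/100,\qquad\delta=\theta^3,\qquad\kappa=\delta^2/\Lambda .$$

Note that $\sqrt\theta\le t$, that $6\theta^3\le\eta$, and that $\Lambda^{-2}\le\eta$.

### A. Templates

Let $N\ge1/t$ be a power of two, and divide the square into $N\times N$ cells. The *corner* is $[0,t)^2$. A processor is *slow* if $s_i\le\delta/N$. All processors that are not slow are among the first $k=N^2/\delta^2$.

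A *template* consists of:

- the number $N$;
- a set $P\subseteq\{1,\dots,k\}$ of *priority* processors;
- a set $Q\subseteq\{1,\dots,k\}$ of processors that receive no core;
- a labeling of some cells outside the corner by members of $P\cap Q$.

The unlabeled cells outside the corner are *blank*. Let $\beta$ be their total area.

Each processor $i\notin Q$ receives a square *core*. Its side $\sigma_i$ is the largest number not exceeding $(1-\theta)s_i$ of the form $2^{-j}/q$, where $j$ and $q$ are integers and $1/\theta\le q<2/\theta$. Consecutive numbers of this form have ratio at most $1+\theta$, so

$$(1-4\theta)a_i\le\sigma_i^2\le(1-\theta)a_i .\tag{2}$$

Cores of slow processors with the same $(j,q)$ are grouped, $q^2$ at a time, into square *blocks* of side $2^{-j}\le2\delta/(\theta N)\le1/N$. Every other core is *single*. For each $(j,q)$, the single cores of slow processors have total area less than $4^{-j}$. Summing over $j$ and $q$, their area is at most

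$$\frac1\theta\cdot\frac43\Big(\frac{2\delta}{\theta N}\Big)^2\le\frac{\eta}{N^2}.\tag{3}$$

Let $V$ be the area of all single cores, and $V'$ the area of those belonging to processors outside $P$. Put $T=\sum_{i\notin P}a_i$. The template is *admissible* if it names only existing processors and

- (A1) the cells labeled $i$ have area at most $a_i$, for each $i$;
- (A2) $V\le6\eta$;
- (A3) $\beta=0$ or $\beta\le T-V'$.

The *remainder* $\ell_i$ is $a_i$ minus the area of the labeled cells and core of processor $i$.

**Theorem 4.2 (Completion):** An admissible template can be completed to a partition in which the cost of processor $i$ is at most

$$\begin{array}{ll}
c(\text{cells labeled }i)+O(\sqrt{\ell_i}) & \text{if } i\in P\cap Q,\\
(2+O(t))s_i & \text{if } i\in P\setminus Q,\\
(2+O(t))s_i+8\theta Na_i & \text{if } i\notin P\cup Q,\\
O(s_i)+2Na_i & \text{if } i\in Q\setminus P.
\end{array}$$

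For rational speeds, the time required is polynomial in the input length and $k$.

*Proof:* The Z-order of a square lists its four quadrants and orders each recursively. We stop the recursion at squares smaller in area than every core and every positive remainder, and sweep those from left to right. If $\ell$ is at least the area of these final squares, an interval of area at most $\ell$ lies in at most two dyadic squares of area less than $4\ell$. It therefore has cost $O(\sqrt\ell)$. The same holds in a rectangle of aspect ratio at most 3, using a stretched Z-order.

Let $\Phi$ be the corner followed by the blank cells, each in Z-order. Put every single core in a corner of a dyadic square *frame* of side in $[2\sigma_i,4\sigma_i)$. Place the frames at the start of $\Phi$, largest first. Place the blocks at the end of $\Phi$, largest last. This ordering aligns all of them with dyadic squares.

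By (A2), the frames have area at most $16V\le\theta t^2\le\theta|\Phi|$, and they lie in the corner. By (A1) and (2), the blocks have area at most $(1-\theta)|\Phi|$. Hence frames and blocks do not overlap.

The *pool* is $\Phi$ minus the cores. Its area is $\sum\ell_i$. Each frame leaves an L-shape made of two rectangles of aspect ratio at most 3. Order the pool by these rectangles, frame by frame, followed by the interval between the frames and the blocks. Give the processors consecutive intervals of areas $\ell_i$, serving $P$ first.

A pool interval of area $\ell$ consists of at most the following parts:

- four intervals in rectangles of L-shapes;
- a run of whole L-shapes, whose frames form a Z-interval of area at most $4\ell/3$;
- one interval in the corner and two in blank cells;
- $\ell N^2$ whole blank cells.

Its cost is therefore at most $O(\sqrt\ell)+2N\ell$. The last term is absent if the interval lies in the corner.

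We claim that all priority intervals lie in the corner. If $\beta=0$, or if a block meets the corner, the whole pool lies there. Otherwise the first $t^2-V$ of the pool lies there, and (A3) gives

$$\sum_{i\in P}\ell_i\le t^2+\beta-T-(V-V')\le t^2-V .$$

The four bounds follow, since a processor with a core has $\ell_i\le4\theta a_i$ by (2). For rational speeds the recursion has polynomial depth. Each zone is then a union of polynomially many rectangles with rational coordinates, computed by the steps above. ∎

### B. Sampling

Fix the partition $Z$, with costs $c_i$. Define the *thickness* $\rho_i=a_i/c_i$. From $c_i\ge2s_i$ we obtain $s_i\ge2\rho_i$ and $c_i\ge4\rho_i$. Put

$$H(\rho)=\{i:\rho_i\ge\rho\},\qquad T(\rho)=\sum_{i\notin H(\rho)}a_i .$$

The set $H(\rho)$ has at most $\rho^{-2}$ members. A *$\rho$-layout* is a family of disjoint sets $Z_i^*$, for $i\in H(\rho)$, with

$$a_i\le|Z_i^*|\le(1+t^2/10)a_i,\qquad c(Z_i^*)\le(1+3t)c_i .$$

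Its *gap* $W$ is the rest of the square.

**Theorem 4.3 (Sampling):** Let $\rho\le1$ be a power of $1/2$, and let $N=\Lambda/\rho$. Given a $\rho$-layout with gap $W$, there is a set $\mathcal B\subseteq H(\rho)$ with $\sum_{i\in\mathcal B}a_i\le\eta$, and a labeling of cells outside the corner by $H(\rho)\setminus\mathcal B$, with these properties:

- for each $i\in H(\rho)\setminus\mathcal B$, the cells labeled $i$ have area in $[(1-2t^2)a_i,a_i]$ and cost at most $(1+7t)c_i$;
- $\beta\le(1-t^2/2)|W|$.

*Proof:* Draw $x_1,\dots,x_N,y_1,\dots,y_N$ independently and uniformly from $[0,1)$. Label cell $(u,v)$ by $i$ if $(x_u,y_v)\in Z_i^*$. Put $\lambda_i=N\rho_i\ge\Lambda$, and note that $Nc_i\ge4\lambda_i$.

Call $i$ *good* if both of the following hold:

- the fractions of sampled columns and rows lying in the projections of $Z_i^*$ exceed the measures of those projections by at most $tc_i$ each;
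- its labeled areas in the whole grid and in the corner are within a factor $1\pm t^2/10$ of $|Z_i^*|$ and $t^2|Z_i^*|$, respectively.

Let $\mathcal B$ be the set of processors in $H(\rho)$ that are not good.

We use the following Chernoff bound. A sum of independent variables in $[0,b]$, with mean at most $\mu$, deviates from its mean by more than $\xi\mu$ with probability at most $2e^{-\xi^2\mu/(3b)}$, for $0<\xi\le1$. In particular, the first condition fails with probability $O(e^{-\Omega(t^2\lambda_i)})$.

For the second condition, let $n$ be $N$ or $tN$, and take $\xi=t^2/30$. The lengths of $Z_i^*$ in the first $n$ sampled columns lie in $[0,2c_i]$. Their sum $S$ has mean $n|Z_i^*|$. Condition on columns for which $S$ is within $1\pm\xi$ of its mean and the sampled width satisfies the first condition. The number of labels $i$ in the first $n\times n$ cells is then a sum of $n$ independent variables in $[0,2Nc_i]$, with mean $nS$. Applying the bound at both steps gives

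$$\Pr(i\in\mathcal B)=O\big(e^{-\Omega(t^6\lambda_i)}\big)\le\lambda_i^{-6},$$

provided that $\Lambda$ is large enough in terms of $t$.

Let $\alpha_i$ be the total area labeled $i$. Separating pairs of cells according to whether they share a row or a column gives

$$\mathbb E\alpha_i^2\le|Z_i^*|\big(|Z_i^*|+c(Z_i^*)/N+N^{-2}\big)\le4a_i^2 .$$

Put $G=\sum_{i\in H(\rho)}c_i/N=\sum_{i\in H(\rho)}a_i/\lambda_i\le1/\Lambda$, and put $\Delta=\sum_{i\in\mathcal B}(a_i+\alpha_i)$. By the Cauchy–Schwarz inequality,

$$\mathbb E\Delta\le\sum_{i\in H(\rho)}3a_i\lambda_i^{-3}\le3G/\Lambda^2 .$$

By Markov's inequality, with probability at least $1-t^2/4$,

$$\Delta\le12G/(t^2\Lambda^2)\le\min(\eta,\,tG/8).$$

The cells outside the corner that are sampled from $W$ have expected area $(1-t^2)|W|$. Again by Markov's inequality, their area is at most $(1-t^2/2)|W|$ with probability at least $t^2/2$. Fix a sample for which both events occur.

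Erase all labels in the corner and all labels of $\mathcal B$. Each good processor now has area in $[(1-2t^2)a_i,(1-t^2/2)a_i]$ and cost at most $(1+5t)c_i$. The blank area is at most $(1-t^2/2)|W|+\Delta$.

Let each good processor take $\lfloor tNc_i\rfloor$ further blank cells, as long as any remain. This adds at most $2tc_i$ to its cost and at most $ta_i/\Lambda\le t^2a_i/2$ to its area. Since $tNc_i\ge1$ and $c_i/N\le a_i$, the good processors can together absorb an area of at least $(t/2)(G-\Delta)\ge\Delta$. The bound on $\beta$ follows. ∎

### C. Covering

**Theorem 4.4 (Covering):** There is an integer $J$, depending only on $t$, with the following property. If $T(\kappa^j)\le(1-\eta)^j$ for $0\le j\le J$, then $T(\kappa^J)\le\eta$, and some $\kappa^J$-layout has a gap of area at most $\theta T(\kappa^J)$.

*Proof:* Let $r^*=t^{-2}$ and $j_0=0$. For $r=1,\dots,r^*$, write $\rho=\kappa^{j_{r-1}}$, put $\tau_r=t^2\rho\,2^{-\rho^{-2}}$, and choose $j_r>j_{r-1}$ with $(1-\eta)^{j_r}\le\theta\tau_r^2$. Then choose $J\ge j_{r^*}$ with

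$$(1-\eta)^J\le\min\big(\eta,\ t^2\kappa^{2j_{r^*}}/10\big).$$

Put $H_r=H(\kappa^{j_r})$. Let $W_0$ be the union of the zones of the processors outside $H(\kappa^J)$. We first show that each group $H_r\setminus H_{r-1}$, with slight help from $H_{r-1}$, can cover nearly all of $W_0$.

Fix $r$. Classify the columns by the members of $H_{r-1}$ that meet them. Call a column *rare* if its class has measure less than $\tau_r$, and treat rows in the same way. The rare columns and the rare rows each have measure at most $t^2\kappa^{j_{r-1}}$. For $i\in H_{r-1}$, let $X_i^r$ and $Y_i^r$ be these two sets. Then $|X_i^r|+|Y_i^r|\le t^2c_i$.

Define a random map $\varphi$ of the columns as follows. Identify each non-rare class with a circle by its distribution function, and rotate it by a uniform angle. Map the set of rare columns onto $[0,1)$ by its normalized distribution function, followed by a uniform rotation. Define $\psi$ on the rows in the same way, independently. For $i\in H_r\setminus H_{r-1}$, put $X_i^r=\varphi^{-1}(X_i)$ and $Y_i^r=\psi^{-1}(Y_i)$. For every outcome, $|X_i^r|+|Y_i^r|\le2c_i$.

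Say that $i\in H_r$ *covers* the points of $(X_i\cup X_i^r)\times(Y_i\cup Y_i^r)$. For fixed $(x,y)$, the point $(\varphi(x),\psi(y))$ is uniform on a set of area at least $\tau_r^2$. Since $T(\kappa^{j_r})\le\theta\tau_r^2$, with probability at least $1-\theta$ this point lies in $Z_i$ for some $i\in H_r$.

That processor covers $(x,y)$. If $i\notin H_{r-1}$, this holds by definition. If $i\in H_{r-1}$, then either $x$ is rare or it has the same class as $\varphi(x)\in X_i$. In both cases $x\in X_i\cup X_i^r$, and the same argument applies to $y$. By averaging, we may fix $\varphi$ and $\psi$ so that all but a fraction $\theta$ of $W_0$ is covered.

Now tile the square with $t^{-1}\times t^{-1}$ copies of $Z$, each scaled by $t$. This cyclic repetition preserves all areas and costs. Number the copies $1,\dots,r^*$. In copy $r$, give each point of the image of $W_0$ that is covered at stage $r$ to a processor that covers it.

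Each processor lies in $H_r\setminus H_{r-1}$ for at most one $r$. Its cost therefore grows by at most

$$t\,(2c_i+r^*t^2c_i)=3tc_i .$$

Only members of $H_{r^*}$ gain area, and each gains at most $T(\kappa^J)\le t^2a_i/10$. The zones of $H(\kappa^J)$ now form the required layout. ∎

### D. Proof of Theorem 4.1

The list consists of all templates with $N\le\Lambda\kappa^{-J}$. For each $N$ there are at most $4^k(k+1)^{N^2}$ of them. Reject those that are not admissible, and complete the others by Theorem 4.2. Take $K$ large enough to bound the number of templates, every value of $k$, and the dependence of the total running time on $t$.

This gives (c). A processor $i>K$ is slow and lies outside $P\cup Q$. Hence $8\theta Na_i\le8\theta\delta s_i$, and (b) follows from (2) and Theorem 4.2. For (a) there are two cases.

*Case 1:* Some $0\le j<J$ has $T(\kappa^{j+1})\ge(1-\eta)T(\kappa^j)$. Put $\rho=\kappa^j$, and use the original zones of $H(\rho)$ as the layout. Then $|W|=T(\rho)$.

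*Case 2:* No such $j$ exists. Then $T(\kappa^j)\le(1-\eta)^j$ for all $j\le J$. Put $\rho=\kappa^J$, and use the layout of Theorem 4.4.

In either case, apply Theorem 4.3 with $N=\Lambda/\rho$. Take its labeling, and set

$$P=H(\rho),\qquad Q=(P\setminus\mathcal B)\cup\{i\text{ not slow}:\rho_i<\kappa\rho\}.$$

No member of $P$ is slow, because $s_i\ge2\Lambda/N$. So this is a template in the list, with $T=T(\rho)$, and (A1) holds.

Single cores come from three sources:

- the set $\mathcal B$, which contributes area at most $\eta$;
- slow processors, which contribute at most $\eta/N^2$ by (3);
- processors with $\kappa\rho\le\rho_i<\rho$, which contribute at most $\eta T$ in Case 1 and at most $T\le\eta$ in Case 2.

Hence $V\le3\eta$, and (A2) holds.

For (A3) in Case 1, suppose that $\beta>0$. Then $T\ge\beta\ge N^{-2}$, so $V'\le2\eta T\le t^2T/2$. It follows that $\beta\le(1-t^2/2)T\le T-V'$. In Case 2, we have $\beta\le\theta T$, while $V'\le(1-\theta)T$ by (2). The template is thus admissible in both cases.

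It remains to compare each bound in Theorem 4.2 with $c_i$.

- If $i\in P\cap Q$, the labeled cells cost at most $(1+7t)c_i$ and $\ell_i\le2t^2a_i$. The total is $(1+O(t))c_i$.
- If $i\in P\setminus Q$, the cost is at most $(2+O(t))s_i\le(1+O(t))c_i$.
- If $i\notin P\cup Q$, then $Na_i=N\rho_ic_i<\Lambda c_i$. The additional term $8\theta Na_i$ is at most $8tc_i$.
- If $i\in Q\setminus P$, then $Na_i<\delta^2c_i$. Since $i$ is not slow, $s_i<Na_i/\delta<\delta c_i$. The cost is $O(\delta)c_i$, which is at most $c_i$ for small $t$.

Taking $t$ to be a sufficiently small multiple of $\varepsilon$ completes the proof. ∎

## V. Minimizing Communication Time

Since the candidates do not depend on the cost function, one list serves many communication models.

**Theorem 5.1 (Communication Models):** For rational speeds, a partition within a factor $1+\varepsilon$ of the optimum over all partitions can be found in time $f(\varepsilon)$ times a fixed polynomial in the input length, for each of these objectives:

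(a) any nonnegative, nondecreasing, polynomial-time computable $F(c_1,\dots,c_p)$ with $F(\lambda c)\le\lambda F(c)$ for $\lambda\ge1$;

(b) the total volume $\sum c_i-2$.

Part (a) includes serial loading of the data, $\sum\beta_ic_i$, and parallel loading, $\max\beta_ic_i$, with arbitrary link times $\beta_i$. Part (b) is the objective of Serial Communication with Barrier in [1].

*Proof:* Return the best candidate. Part (a) is immediate from Theorem 4.1.

For (b), apply Theorem 4.1 with accuracy $\xi^3$, for small $\xi$, to an optimal partition. Let $c_i'$ be the costs of the resulting candidate. Put $v_i=c_i-2a_i$, so that $v_i\ge(1-s_i)c_i$.

If $1-s_1\ge\xi^2$, then $c_i'-2a_i\le v_i+\xi^3c_i\le(1+\xi)v_i$ for every $i$. Otherwise $s_i\le\sqrt{1-a_1}\le2\xi$ for $i\ge2$. Since $c_1'\le2$,

$$\sum_ic_i'-2\le\sum_{i\ge2}c_i'\le\frac{1+\xi^3}{1-2\xi}\sum_iv_i .$$

Take $\xi$ to be a small multiple of $\varepsilon$. ∎

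## VI. Conclusions and Future Work

The short lists of optimal shapes for two and three processors do not persist. For total volume and other continuous, strictly increasing costs, exact optimality requires $2^{\Theta(p^2)}$ shapes and, for some speeds, nearly quadratically many pieces. A bounded list returns once each processor is allowed a factor $1+\varepsilon$. All but boundedly many processors can then be given zones that are almost entirely square.

Three limits remain. First, the bound on $K$ grows as a tower of exponentials in $1/\varepsilon$, and its true order is open. Second, the lower bounds of Theorem 3.1 use strict monotonicity, so they do not cover the maximum of the costs. Third, we keep the areas proportional to the speeds and charge each processor for the data it needs. The bulk-overlap algorithms of [1], and networks in which cost depends on the pair of communicating processors, are not covered.
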